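# Logic decision trees from local explanations: a quasi-polynomial conversion for interactions of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logic decision trees split on conjunctions of predictors. They were proposed to combine the predictive strength of more complex models with the form of a single tree. We prove that two large classes of models can be represented exactly in this way. A conjunction explains a prediction locally if the input satisfies it and no change of a single predictor within the conjunction alters the prediction. If $m$ conjunctions suffice to explain all predictions of a model locally, then the model equals one logic decision tree whose size is quasi-polynomial in $m$ and the number of predictors. The same holds for every weighted sum of $m$ conjunctions that takes few values, and for the sign of every such sum that has a constant margin. No restriction is placed on the order of the interactions, on negations, or on the weights, and the tree can be built in quasi-polynomial time. We also show that, for classifiers, having few local explanations and being a small ensemble with a constant margin are equivalent up to quasi-polynomial factors. Conventional decision trees need exponential size for both classes, and polynomial size is impossible even with conjunction splits.

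**Keywords** Decision trees · Interpretable machine learning · Interactions · Rule ensembles · Local explanations · Sensitivity

## 1 Introduction

Models that contain interactions are usually interpreted in one of two ways. One can explain individual predictions, for example by listing the genetic variants on which a person's predicted disease status hinges. Or one can try to display the entire model as a single tree. The first is possible for any model, but appears to say little about the model as a whole. The second describes the whole model, but the tree may be very large.

Lau et al. (2024) developed logicDT to obtain single trees with the predictive strength of ensembles and of logic regression. Its central feature is that a split may test a conjunction of possibly negated predictors. They show that such trees can represent every function of binary predictors, without bounding the size required, and they compare logicDT with other methods empirically. This leaves open what conjunction splits achieve in general. Which models become small trees once these splits are allowed?

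In this article, we show that a purely local condition suffices. Suppose that a list of $m$ conjunctions contains, for every input, one that is valid against changes of *one* predictor. Nothing is assumed about simultaneous changes of two or more predictors. Then the model is a logic decision tree of quasi-polynomial size. This is a counterpart, for the number of explanations, of the sensitivity theorem of Huang (2019), which concerns their length. The same argument converts rule ensembles with arbitrary real weights. Both statements are false for conventional decision trees.

Related work is discussed in Sect. 2. Section 3 presents the conversion and the main theorems. Section 4 characterizes the classifiers with few local explanations, and Sect. 5 gives lower bounds. Sections 6 and 7 contain a discussion and conclusions. The proofs of the theorems are given in the appendices.

## 2 Background and related work

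### 2.1 Single trees for ensembles

Boosted trees, RuleFit models (Friedman & Popescu, 2008), and the linear predictors of logic regression (Ruczinski et al., 2003) can all be expanded into weighted sums of conjunctions. Vidal and Schiffer (2020) compute a smallest conventional tree that agrees with a tree ensemble on the entire predictor space. Yan et al. (2022) compress ensembles into decision lists. Without further assumptions, compact exact representations need not exist (see, e.g., Audemard et al., 2022).

### 2.2 Local explanations

Anchors (Ribeiro et al., 2018) explain a prediction by a conjunction within which the prediction rarely changes. Distance-restricted explanations (Izza et al., 2024) require that it does not change near the input. We use the latter idea with the smallest possible Hamming radius.

Two known results lead from explanations to trees for binary predictors. If all local explanations involve at most $d$ predictors, the model has a tree of depth $d^{O(1)}$ (Huang, 2019; Nisan & Szegedy, 1994). If the predictor space is covered by $m$ conjunctions on each of which the model is *entirely* constant, it has a tree of quasi-polynomial size (Ehrenfeucht & Haussler, 1989). We consider explanations that are both long and only locally valid.

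### 2.3 Sparse polynomials and tree size

For binary predictors, conventional trees of quasi-polynomial size are known to exist in three cases:

- for sums of conjunctions without negations that take few values (Knop et al., 2021) or have a constant margin (Chattopadhyay et al., 2025),
- for monotone classifiers given by a sum of conjunctions with a constant margin (Chattopadhyay et al., 2025),
- for majority votes of conventional trees with a constant margin (Chattopadhyay et al., 2023).

The sink function of Chattopadhyay et al. (2020) shows that these results do not extend to general sums with negations, as noted by Chattopadhyay et al. (2025). For such sums, Chattopadhyay et al. (2026) relate exact and approximate sparsity. To our knowledge, no quasi-polynomial bound on the size of logic decision trees was known for this general case, even for sums that take only two values.

## 3 Conversion into logic decision trees

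### 3.1 Preliminaries

Let $\mathcal X=\{0,\dots,q-1\}^p$ with $p,q\ge2$. A *box* is a product $B=B_1\times\dots\times B_p$ of nonempty intervals. For $q=2$, boxes are the conjunctions of possibly negated predictors. For $q=3$, they are the conjunctions of dominant and recessive genotype codings and their negations. A *logic decision tree* is a binary tree in which each inner node tests membership in a box and each leaf holds a prediction.

A model is a function $f:\mathcal X\to\mathcal Y$. The set $\mathcal Y$ is arbitrary. It may consist of classes, risks, or regression curves in an additional covariable. Distances in $\mathcal X$ are Hamming distances, and $\log$ has base 2. The letter $c$ denotes positive absolute constants, and $m\geq 2$ throughout.

**Definition 1** A box $B$ *explains* $f$ at $x$ if $x\in B$ and $f(y)=f(x)$ for every $y\in B$ at distance one from $x$.

For binary predictors, this only requires that $x$ satisfies $B$ and that $B$ mentions each predictor whose flip would change $f(x)$.

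**Definition 2** An *ensemble* of size $m$ is a function $F=\sum_{j=1}^m\beta_j\mathbb 1_{B^j}$ with boxes $B^j$ and real weights $\beta_j$. It has *margin* $\gamma>0$ if $\gamma\le|F(x)|\le1$ for all $x\in\mathcal X$.

Only the output is normalized in Definition 2, so the weights may be large and cancel each other.

We consider a set $\mathcal T$ of at most $m$ boxes in one of two situations.

- **(L)** At every $x\in\mathcal X$, some box in $\mathcal T$ explains $f$.
- **(E)** $\mathcal T$ consists of the boxes of an ensemble $F$. Either $F$ has margin $\gamma$, $f=\operatorname{sign}F$, and $\lambda:=1/\gamma$, or $F$ takes at most $K$ values, $f=F$, and $\lambda:=K^2$.

### 3.2 Core methodology

A *random corner* of a box is obtained by choosing, independently in each coordinate, the lower or the upper endpoint with probability $1/2$ each. The conversion rests on three facts.

1. Every input $x$ lies in a box $C_x$, taken from an explicit family of quasi-polynomial size, in which $f$ is constant up to a polylogarithmic distance from $x$.
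2. In every box that contains $x$ and is contained in $C_x$, a random corner has prediction $f(x)$ with probability at least $7/8$. This holds however far the corners are from $x$.
3. Hence, if two boxes containing $x$ suggest different predictions, the corners of their intersection show that one of them is not $C_x$. This comparison does not depend on $x$ and can be built into a tree.

To define the family, put $h=\lceil\log(8m)\rceil$ and

$$
\sigma(d)=d,\quad \tau(d)=d^4\quad\text{in (L)},\qquad\qquad \sigma(d)=\tau(d)=\lambda d^2\quad\text{in (E)}.
$$

For an integer $r\ge1$, let $\mathcal P_r$ consist of

- the boxes that fix at most $r$ coordinates to single values and leave the others unrestricted, and
- the boxes obtained from a member of $\mathcal T$ by dropping its constraints on at most $hr$ coordinates.

Let $t_r=\lfloor2\tau(2hr)\rfloor+1$ and $k_r=\lfloor8t_r r\ln(pq)\rfloor+1$. Let $\mathcal C_r$ be the set of nonempty intersections of at most $k_r$ members of $\mathcal P_r$. Since $|\mathcal P_r|\le(pq+1)^r+m(p+1)^{hr}$,

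$$
\log|\mathcal C_r|\le k_r\log(|\mathcal P_r|+1)\le c\,\tau(2hr)\,h\,r^2\log^2(pq). \tag{1}
$$

The conversion uses the radius $\ell=\lceil2\sigma(2h)\rceil$.

### 3.3 The conversion algorithm

The algorithm assigns a value $v(B)$ to each nonempty intersection $B=C\cap C'$ of members of $\mathcal C_\ell$, including the case $C=C'$. We say that $C$ *refutes* $C'$ if $C\cap C'=\emptyset$ or $v(C\cap C')\ne v(C')$. The *minority* of a set $\mathcal A$ of boxes is what remains after removing a largest subset on which $v$ is constant.

**Algorithm 1: Conversion with failure probability $\delta\in(0,1/2]$**

1. For each nonempty $B=C\cap C'$, evaluate $f$ at $\lceil4\ln(|\mathcal C_\ell|^2/\delta)\rceil$ independent random corners of $B$. Let $v(B)$ be a most frequent result.
2. Return $\mathrm{grow}(\mathcal C_\ell)$, where $\mathrm{grow}(\mathcal A)$ is defined as follows.
   - If $v$ is constant on $\mathcal A$, return a leaf with this value. If $\mathcal A$ is empty, use any value.
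   - Otherwise, choose $C\in\mathcal A$ that refutes at least a quarter of $\mathcal A$ or at least half of its minority, and split on $C$.
   - In the false branch, call $\mathrm{grow}(\mathcal A\setminus\{C\})$.
   - In the true branch, call $\mathrm{grow}$ on the members of $\mathcal A$ that $C$ does not refute.

### 3.4 Size of the resulting tree

The following two theorems are proven in Appendix 1.

**Theorem 1** (Local explanations yield a single tree) *Suppose that $m$ boxes suffice to explain $f:\mathcal X\to\mathcal Y$ at all inputs. Then $f$ equals a logic decision tree with at most*

$$
\exp\!\big(c\,\log^{22}m\,\log^4(pq)\big)
$$

*leaves. On each path, at most $c\log^{11}m\log^2(pq)$ tests are true.*

*Given the boxes and the ability to evaluate $f$, Algorithm 1 returns such a tree with probability at least $1-\delta$. Its running time obeys a bound of the same form as the number of leaves, multiplied by $\log(1/\delta)$.*

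**Theorem 2** (Ensembles yield a single tree) *In situation (E), $f$ equals a logic decision tree with at most*

$$
\exp\!\big(c\,\lambda^{10}\log^{22}m\,\log^4(pq)\big)
$$

*leaves. On each path, at most $c\lambda^5\log^{11}m\log^2(pq)$ tests are true. Given the ensemble and $\lambda$, the algorithmic statement of Theorem 1 holds with this bound.*

For sums of conventional trees, the predictors need not be discrete.

**Corollary 1** *Let $F:\mathbb R^p\to\mathbb R$ be a sum of regression trees with threshold splits, arbitrary leaf values, and $m$ leaves in total. Suppose that $\gamma\le|F|\le1$ everywhere. Then $\operatorname{sign}F$ equals a logic decision tree with axis-parallel boxes and at most $\exp(c\gamma^{-10}\log^{26}m)$ leaves.*

*Proof* At most $m$ predictors occur, and the thresholds divide each of their axes into at most $m$ cells. Number the cells in order, repeating the last cell where necessary, and apply Theorem 2 with $p=q=m$. □

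## 4 Characterization of locally explainable classifiers

Situations (L) and (E) describe essentially the same classifiers. For $f:\mathcal X\to\{-1,1\}$, define

- $\operatorname{loc}(f)$ as the least number of boxes that explain $f$ at all inputs,
- $\operatorname{ens}(f)$ as the least size of an ensemble with margin $1/2$ and sign $f$,
- $\operatorname{spar}(f)$ as the least size of an ensemble equal to $f$.

**Theorem 3** (Local explanations and ensembles are equivalent) *Every $f:\mathcal X\to\{-1,1\}$ satisfies $\operatorname{ens}(f)\le\operatorname{spar}(f)$ and*

$$
\log\operatorname{loc}(f)\le c\log^3\!\big(2\operatorname{ens}(f)\big)\log^2(pq),
\qquad
\log\operatorname{spar}(f)\le c\log^2\!\big(2\operatorname{loc}(f)\big)\log(pq).
$$

The proof is given in Appendix 2. For binary predictors, the relation between $\operatorname{ens}$ and $\operatorname{spar}$ is due to Chattopadhyay et al. (2026). The new assertion is that both are governed by the local quantity $\operatorname{loc}$.

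## 5 Lower bounds

The next theorem, proven in Appendix 3, shows that the form of Theorems 1 and 2 is necessary. All examples have binary predictors.

**Theorem 4** (Limits of the conversion)

**(a) Conjunction splits are needed.** *For each $k\ge4$, there is a classifier on $\binom k2$ predictors with $\operatorname{spar}(f)\le k+1$ and $\operatorname{loc}(f)=O(k^6)$ for which every conventional decision tree has at least $2^{k-1}$ leaves.*

**(b) Polynomial size is impossible.** *For infinitely many $m$, there is a classifier with $p,\operatorname{spar}(f),\operatorname{loc}(f)\le m$ for which every logic decision tree has at least $\exp(c\log^{3/2}m)$ leaves.*

**(c) The margin is needed.** *For odd $k$, there is an ensemble of size $4k$ on $2k$ predictors, with margin $1/k$ and $k+1$ values, such that every logic decision tree for its sign has at least $(4/3)^{k/2}$ leaves.*

**(d) Theorem 2 must depend on $p$.** *There is an ensemble of size $O(\log p)$ with margin $1/8$ such that every logic decision tree for its sign has at least $p/3$ leaves.*

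**Remark 1** The converse of Theorem 1 fails. The classifier $\bigvee_{i\le k}(u_i\wedge w_i)$ has a logic decision tree with $k+1$ leaves. At an input with exactly one zero in each pair, every explanation must fix all $k$ zeros, so $\operatorname{loc}(f)\ge2^k$. Thus, at quasi-polynomial size, the class in Theorem 3 lies strictly between conventional trees and logic decision trees.

## 6 Discussion

The results give a general reason to use conjunction splits. With them, a model whose individual predictions draw on a small stock of explanations also has a single tree of quasi-polynomial size. Without them, its smallest tree can be exponentially large.

There are three limitations. First, the hypotheses concern the entire predictor space, and a fitted ensemble may have a good margin on the observed data only. Second, the exponents are too large for Algorithm 1 to be practical. We have not optimized them, and for $pq\le m^{O(1)}$ the best exponent of $\log m$ in Theorem 1 lies between $3/2$ and $26$. Third, the theorems concern the model class of logicDT and the conversion of a given model. They do not assert that simulated annealing finds the tree from noisy observations. Whether these models can be learned in quasi-polynomial time from observations with an arbitrary predictor distribution is a natural next question.

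## 7 Conclusion

For classifiers, few local explanations, a small ensemble with a constant margin, and a small exact sum of interactions are equivalent up to quasi-polynomial factors. Each of them yields a single logic decision tree of quasi-polynomial size, whatever the order of the interactions.

## Appendix 1: Conversion proof

A *cube* is a set $Q=Q_1\times\dots\times Q_p\subseteq\mathcal X$ with $|Q_j|\in\{1,2\}$. Coordinates with $|Q_j|=2$ are *free*. A cube with $k$ free coordinates is identified with $\{0,1\}^k$.

If a box $B$ meets $Q$, its *width* on $Q$ is the number of free coordinates $j$ with $|B_j\cap Q_j|=1$. Otherwise its width is zero. On $Q$, the indicator of $B$ is a polynomial whose degree is at most this width.

The *sensitivity* of $f|_Q$ is the maximum, over $x\in Q$, of the number of single flips that change $f(x)$. Its *block sensitivity* is the maximum, over $x\in Q$, of the number of pairwise disjoint sets of coordinates such that flipping any one of these sets changes $f(x)$. We use two published results.

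**Sensitivity theorem** (Huang, 2019). *A function $\{0,1\}^k\to\{-1,1\}$ of sensitivity $s$ has degree at most $s^2$ as a real multilinear polynomial.*

**Markov's polynomial inequality.** *A real polynomial $P$ of degree at most $d$ with $|P|\le1$ on $[0,1]$ satisfies $|P'(0)|\le2d^2$.*

The first lemma is the only place where (L) and (E) are treated separately. Its symmetrization argument follows Nisan and Szegedy (1994).

**Lemma 1** *If every box in $\mathcal T$ has width at most $d$ on a cube $Q$, then $f|_Q$ has sensitivity at most $\sigma(d)$ and block sensitivity at most $\tau(d)$.*

*Proof* Let $G:Q\to[-1,1]$ have degree at most $D$. Suppose that at some $x$ there are $t$ disjoint sets of coordinates, each of which lowers $G$ by at least $2\gamma$ when flipped. Flip each set independently with probability $\theta$, and let $P(\theta)$ be the expected value of $G$. Then $P$ has degree at most $D$, $|P|\le1$ on $[0,1]$, and $P'(0)\le-2\gamma t$. Hence

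$$
t\le D^2/\gamma. \tag{2}
$$

In (E), $F|_Q$ has degree at most $d$. In the margin case, apply (2) to $F$ or $-F$. In the $K$-valued case, compose $F$ with a polynomial of degree at most $K-1$ that maps $F(x)$ to $1$ and all other values of $F$ to $-1$, and apply (2) with $\gamma=1$. In both cases the block sensitivity, and thus the sensitivity, is at most $\lambda d^2$.

In (L), a box explaining $f$ at $x\in Q$ contains $x$ and omits every neighbor of $x$ with a different prediction. Hence the sensitivity is at most $d$. For fixed $x$, let $G$ be $1$ where $f=f(x)$ and $-1$ elsewhere. Then $G$ has sensitivity at most $d$ on $Q$, and thus degree at most $d^2$. By (2), the block sensitivity of $f|_Q$ at $x$ is at most $d^4$. □

For a point $x$ and a box $B$, let $V_x(B)=\{j:x_j\notin B_j\}$ be the set of violated coordinates. A point $y$ *adds a violation to $B$*, relative to $x$, if $V_y(B)\not\subseteq V_x(B)$. Recall that $m2^{-h}\le1/8$.

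**Lemma 2** *Let $y^1,\dots,y^t$ differ from $x$ on pairwise disjoint sets $D_1,\dots,D_t$ of at most $r$ coordinates each, with $f(y^i)\ne f(x)$ for all $i$. Let $Q$ be the smallest cube containing $x$ and these points. Suppose that, for every $B\in\mathcal T$ that meets $Q$ and has $|V_x(B)|\le hr$, at most $h$ of the points add a violation to $B$. Then $t\le2\tau(2hr)$. If $r=1$, then $t\le2\sigma(2h)$.*

*Proof* Choose $S\subseteq\{1,\dots,t\}$ uniformly at random. Let $Q_S\subseteq Q$ be the smallest cube containing $x$ and the $y^i$ with $i\in S$.

A box $B$ can meet $Q_S$ only if $V_x(B)\subseteq\bigcup_{i\in S}D_i$. If $|V_x(B)|>hr$, this requires more than $h$ specified indices to lie in $S$. Thus, with probability at least $7/8$, no such box of $\mathcal T$ meets $Q_S$. Also, $|S|\ge t/2$ with probability at least $1/2$. Fix $S$ with both properties.

Let $B\in\mathcal T$ meet $Q_S$. A coordinate that counts towards its width lies either in $V_x(B)$ or in the set $D_i$ of a point that adds a violation. The width is therefore at most $2hr$. The block sensitivity of $f$ on $Q_S$ is at least $|S|$, and so is its sensitivity if $r=1$. Lemma 1 gives the claim. □

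We now prove the three facts of Sect. 3.2. The first uses a greedy hitting argument in the spirit of Knop et al. (2021). Here, entire relaxed conjunctions take the place of single variables.

**Lemma 3** (Explanations of larger radius) *For every $r\ge1$ and $x\in\mathcal X$, there is $C\in\mathcal C_r$ with $x\in C$ such that $f(y)=f(x)$ for all $y\in C$ within distance $r$ of $x$.*

*Proof* Write $t=t_r$. Let $E$ be any nonempty set of points $y$ within distance $r$ of $x$ with $f(y)\neq f(x)$. We claim that some member of $\mathcal P_r$ contains $x$ and omits at least a fraction $1/(8t)$ of $E$.

Suppose not, and draw $2t$ points independently and uniformly from $E$. Write $D(y)=\{j:y_j\ne x_j\}$. The box that fixes the coordinates in $D(y)$ to their values in $x$ belongs to $\mathcal P_r$. It omits exactly the points $y'$ with $D(y')\cap D(y)\ne\emptyset$. Hence two draws overlap with probability less than $1/(8t)$, and the expected number of overlapping pairs is less than $t/4$. With probability at least $3/4$, there are at most $t$ such pairs.

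Next, let $B\in\mathcal T$ satisfy $|V_x(B)|\le hr$. Dropping its constraints on $V_x(B)$ gives a member of $\mathcal P_r$ that contains $x$. This member omits exactly the points that add a violation to $B$. The probability that at least $h$ draws add a violation is therefore at most

$$
\binom{2t}{h}(8t)^{-h}\le4^{-h}.
$$

With probability at least $7/8$, this happens for no such $B$.

Fix an outcome with both properties, and delete one draw from each overlapping pair. At least $t>2\tau(2hr)$ points remain, and they satisfy the hypotheses of Lemma 2. This contradiction proves the claim.

Now start with all points within distance $r$ of $x$ whose prediction differs from $f(x)$. There are at most $(pq)^r$ of them. Apply the claim repeatedly to the points that have not yet been omitted. Since $(pq)^r(1-1/(8t))^{k_r}<1$, none remains after at most $k_r$ steps. Let $C$ be the intersection of the selected boxes, or $\mathcal X$ if none was needed. □

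The second fact passes from a neighborhood of $x$ to distant points. For functions of small sensitivity, a related principle was shown by Gopalan et al. (2016). In our setting the sensitivity may be as large as $p$.

**Lemma 4** (Random corners) *Let $C$ be a box containing $x$, and suppose that $f(y)=f(x)$ for all $y\in C$ within distance $\ell$ of $x$. Then a random corner $Z$ of $C$ satisfies $\mathbb P(f(Z)=f(x))\ge7/8$.*

*Proof* Let $Q=\prod_j\{x_j,Z_j\}\subseteq C$. Consider $B\in\mathcal T$ and $j\in V_x(B)$. The interval $B_j$ does not contain $x_j$, which lies between the endpoints of $C_j$. Hence $B_j$ misses at least one of these endpoints. By independence,

$$
\mathbb P(B\cap Q\ne\emptyset)\le2^{-|V_x(B)|}.
$$

Thus, with probability at least $7/8$, every $B\in\mathcal T$ that meets $Q$ has $|V_x(B)|\le h$. We show that $f$ is then constant on $Q$.

Otherwise, let $y\in Q$ be a point nearest to $x$ with $f(y)\ne f(x)$. Its distance $t$ from $x$ exceeds $\ell$. Let $y^1,\dots,y^t$ arise from $y$ by resetting one differing coordinate to its value in $x$. By the choice of $y$, we have $f(y^i)=f(x)\ne f(y)$.

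Relative to $y$, the point $y^i$ can add a violation to $B$ only if the reset coordinate lies in $V_x(B)$. For every $B\in\mathcal T$ meeting $Q$, this holds for at most $h$ of the points. Lemma 2, with base point $y$ and $r=1$, gives $t\le2\sigma(2h)\le\ell$, a contradiction. □

The third fact is a halving argument of the kind used by Ehrenfeucht and Haussler (1989), Yannakakis (1991), and Cai (2007).

**Lemma 5** (Growing the tree) *Let $N=|\mathcal C_\ell|$ and $J=4\log N+1$. For any assignment $v$, the recursion in Algorithm 1 is well defined. It produces at most $J$ true tests on each path and at most $(N+1)^J$ leaves. The tree equals $f$ if every $x$ lies in some $C_x\in\mathcal C_\ell$ with*

$$
v(C_x\cap C)=f(x)\qquad\text{for all }C\in\mathcal C_\ell\text{ containing }x. \tag{3}
$$

*Proof* If $v(C)\ne v(C')$, at least one of these two boxes refutes the other. Suppose that $v$ is not constant on $\mathcal A$, and let $\mathcal M$ be the minority of $\mathcal A$.

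*Case 1:* $|\mathcal M|\ge|\mathcal A|/2$. Every member differs in value from at least $|\mathcal A|/2$ others, so at least $|\mathcal A|^2/4$ unordered pairs have different values. Hence some box refutes at least $|\mathcal A|/4$ members.

*Case 2:* $|\mathcal M|<|\mathcal A|/2$. Consider the pairs in $\mathcal M\times(\mathcal A\setminus\mathcal M)$. If the first box refutes the second in at least half of them, some member of $\mathcal M$ refutes at least half of $\mathcal A\setminus\mathcal M$, and hence at least a quarter of $\mathcal A$. Otherwise some member of $\mathcal A\setminus\mathcal M$ refutes at least half of $\mathcal M$.

Thus the required split exists. Neither $|\mathcal A|$ nor $|\mathcal M|=\min_{a}|\{C\in\mathcal A:v(C)\ne a\}|$ increases when boxes are removed. Each true test multiplies the former by at most $3/4$ or the latter by at most $1/2$. Before any test, $|\mathcal A|\ge2$ and $|\mathcal M|\ge1$. A path therefore contains at most $3\log N+(\log N+1)=J$ true tests.

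Every test removes a box, so paths have length at most $N$. A leaf is determined by the positions of the true tests on its path. Hence there are at most $(N+1)^J$ leaves.

Finally, assume (3) and follow the path of $x$. A false test does not remove $C_x$, since $x\in C_x$. Taking $C=C_x$ in (3) gives $v(C_x)=f(x)$. By (3) again, no box containing $x$ refutes $C_x$, so a true test does not remove it either. Thus $C_x$ is still present at the leaf, whose value is therefore $f(x)$. □

*Proof of Theorems 1 and 2* Suppose that $f$ takes some value with probability at least $7/8$ at a random corner of $B$. By Hoeffding's inequality, this value fails to have a strict majority among $n$ draws with probability at most $e^{-9n/32}$. For the number of draws in Algorithm 1, this is at most $\delta/N^2$. With probability at least $1-\delta$, Step 1 therefore finds this value for all such $B$.

For each $x$, take $C_x$ from Lemma 3 with $r=\ell$. If $x\in C$, the box $C_x\cap C$ satisfies the hypothesis of Lemma 4. Hence (3) holds on the event above, and Lemma 5 applies.

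In (L), $\ell=4h$ and $\tau(2h\ell)=O(h^8)$. In (E), $\ell=O(\lambda h^2)$ and $\tau(2h\ell)=O(\lambda^3h^6)$. Thus (1) gives

$$
\log N\le c\,h^{11}\log^2(pq)\quad\text{in (L)},\qquad
\log N\le c\,\lambda^5h^{11}\log^2(pq)\quad\text{in (E)}.
$$

The tree has $O(\log N)$ true tests per path and $\exp(O(\log^2N))$ leaves, as claimed.

Enumerating $\mathcal C_\ell$ takes time polynomial in $(|\mathcal P_\ell|+1)^{k_\ell}$, which is bounded in (1). Step 1 uses $O(N^2\log(N/\delta))$ evaluations of $f$, and each node of the tree takes time polynomial in $N$ and $pq$. This gives the running time. □

## Appendix 2: Characterization proof

We extend $\operatorname{spar}$ to real-valued functions of any subset of the coordinates, with $\operatorname{spar}(0)=0$. It is subadditive. It does not increase when a function is multiplied by the indicator of an interval in a new coordinate.

The next lemma adapts the restriction method of Chattopadhyay et al. (2025, 2026) from binary to ordered predictors.

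**Lemma 6** *Let $f:\mathcal X\to\mathbb R$ be nonzero, and suppose that*

$$
n_0:=\frac{\log(\operatorname{spar}(f)/2)}{\log(2pq)}\ge16 .
$$

*There is a random cube $Q$ such that*

1. *$f|_Q$ has degree at least $n_0/6$ with probability at least $1/2$, and*
2. *for each $d\geq 1$, any fixed box has width at least $d$ on $Q$ with probability at most $2^{-d}$.*

*Proof* Let $\varepsilon=1/(2pq)$. We process the coordinates in order and maintain a nonzero function $g$ of the remaining ones, starting with $g=f$. At coordinate $j$, write $R=\operatorname{spar}(g)$, and let $g_u$ be the restriction to $x_j=u$. Since $R\le\sum_u\operatorname{spar}(g_u)$, some $u$ satisfies $\operatorname{spar}(g_u)\ge\varepsilon R$. Let $a$ and $b$ be the smallest and the largest such value.

*Deterministic step.* Suppose that $\operatorname{spar}(g_u-g_a)<\varepsilon R$ for all $u\in[a,b]$. The identity

$$
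g=\mathbb 1(a\le x_j\le b)\,g_a+\sum_{u\in[a,b]}\mathbb 1(x_j=u)(g_u-g_a)+\sum_{u\notin[a,b]}\mathbb 1(x_j=u)\,g_u
$$

gives $\operatorname{spar}(g_a)\ge(1-\frac1{2p})R$. Set $Q_j=\{a\}$ and continue with $g_a$.

*Random step.* Otherwise, fix $u\in(a,b]$ with $\operatorname{spar}(g_u-g_a)\ge\varepsilon R$. Choose $Q_j$ uniformly from $\{a\}$, $\{b\}$, and $\{a,u\}$. Continue with $g_a$, $g_b$, or $g_u-g_a$, respectively. Each of these has sparsity at least $\varepsilon R$.

At the end, $g$ is a nonzero constant. It is the coefficient of the product of all free coordinates in $f|_Q$. Hence the degree of $f|_Q$ equals the number of free coordinates.

If $n$ random steps occurred, then

$$
1\ge\operatorname{spar}(f)\Big(1-\frac1{2p}\Big)^p\varepsilon^n\ge\frac{\operatorname{spar}(f)\,\varepsilon^n}{2},
$$

so $n\ge n_0$ in every outcome. The number of free coordinates created in the first $\lceil n_0\rceil$ random steps is binomial with success probability $1/3$. By Chebyshev's inequality, it is below $n_0/6$ with probability at most $8/n_0\le1/2$. This proves the first statement.

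Fix a box $B$. Start with $W=1$. When $Q_j$ is chosen, set $W$ to zero if $B_j\cap Q_j=\emptyset$, and double $W$ if $j$ is free and $|B_j\cap Q_j|=1$. Doubling is possible only in a random step in which $B_j$ contains exactly one of $a$ and $u$. As $B_j$ is an interval, it then misses $a$ or $b$. The expected factor in such a step is at most $(0+1+2)/3=1$, and no other step increases $W$. Thus the final value satisfies $\mathbb E W\le1$. Width at least $d$ implies $W\ge2^d$, which proves the second statement. □

*Proof of Theorem 3* An ensemble equal to $f$ has margin $1$, so $\operatorname{ens}(f)\le\operatorname{spar}(f)$.

Apply Lemma 3 in situation (E) with $\lambda=2$ and $r=1$. The family $\mathcal C_1$ explains $f$ at all inputs, and (1) gives $\log|\mathcal C_1|\le ch^3\log^2(pq)$. This is the bound on $\operatorname{loc}(f)$.

For the bound on $\operatorname{spar}(f)$, let $\mathcal T$ be a smallest explaining family and $m=\max\{2,\operatorname{loc}(f)\}$. If $n_0\ge16$, Lemma 6 and $m2^{-h}\le1/8$ yield a cube on which $f$ has degree at least $n_0/6$ and every box in $\mathcal T$ has width less than $h$. By Lemma 1, $f$ has sensitivity at most $h$ on this cube. The sensitivity theorem gives $n_0\le6h^2$. This inequality also holds if $n_0<16$, since $h\geq4$. Therefore $\log\operatorname{spar}(f)\le1+6h^2\log(2pq)$. □

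## Appendix 3: Lower bound proof

A logic decision tree with $L$ leaves can be written as a list of at most $L$ rules (cf. Blockeel & De Raedt, 1998). Order the leaves so that true branches come first, and attach to each leaf the intersection of the boxes tested true on its path. An input then reaches the first leaf whose rule it satisfies.

For a nonconstant function $g$ on $\{-1,1\}^k$, let $\kappa(g)$ be the least number of inputs that must be fixed to make $g$ constant. Let $g^\oplus$ be the function of $2k$ binary predictors obtained by substituting $(1-2u_i)(1-2w_i)$ for the $i$th input. The following restriction argument is standard.

**Lemma 7** *Every logic decision tree for $g^\oplus$ has at least $(4/3)^{\kappa(g)}$ leaves.*

*Proof* In each pair $(u_i,w_i)$, fix a random member to a random value. The remaining function is $g$ up to sign changes of its inputs. A rule that involves at least $\kappa(g)$ pairs remains satisfiable with probability at most $(3/4)^{\kappa(g)}$. If there are fewer than $(4/3)^{\kappa(g)}$ rules, some restriction makes all such rules unsatisfiable. The first remaining rule then fixes fewer than $\kappa(g)$ inputs and makes the function constant, a contradiction. □

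*Proof of Theorem 4*

(a) We use the sink function (Chattopadhyay et al., 2020). The predictors orient the edges of a complete graph on $k$ vertices, and $f=1$ exactly when some vertex has no outgoing edge. The event that a vertex $a$ is such a sink is a box $B^a$. These boxes are disjoint, so $f=2\sum_a\mathbb 1_{B^a}-1$.

An input with sink $a$ is explained by $B^a$. An input without a sink is explained by fixing the outgoing edges of the vertices of out-degree one. If there are $s$ such vertices, then $\binom s2\le s$, so $s\le3$. Hence $\operatorname{loc}(f)\le k+(2p+1)^3$.

In a conventional tree, a leaf predicting "no sink" must fix an outgoing edge at every vertex. It thus contains at most a fraction $2^{-k}$ of all inputs. The fraction of inputs without a sink is $1-k2^{1-k}\ge1/2$, so at least $2^{k-1}$ leaves are needed.

(b) We use the function of Ambainis (2006), whose iterates were studied in a related role by O'Donnell et al. (2014):

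$$
g(z)=\tfrac12\big(z_1(z_2-z_4)+z_3(z_2+z_4)\big),\qquad z\in\{-1,1\}^4 .
$$

It takes values in $\{-1,1\}$. At every input, it is sensitive to exactly one of $z_1,z_3$ and to exactly one of $z_2,z_4$. Fixing two inputs never makes it constant. Indeed, if the remaining pair is $\{z_1,z_3\}$ or $\{z_2,z_4\}$, one of its members is sensitive, and otherwise a quadratic term remains.

Let $g_0$ be the identity, and let $g_{j+1}$ apply $g$ to four copies of $g_j$ on disjoint inputs. To make $g_{j+1}$ constant, at least three copies must be made constant. Hence $\kappa(g_j)\ge3^j$.

The classifier $f_j=g_j^\oplus$ has $p=2\cdot4^j$ predictors and sensitivity at most $2^{j+1}$. Thus $\operatorname{loc}(f_j)\le(2p+1)^{2^{j+1}}$. Moreover, $\operatorname{spar}(f_0)\le4$ and $\operatorname{spar}(f_{j+1})\le4\operatorname{spar}(f_j)^2$, so $4\operatorname{spar}(f_j)\le16^{2^j}$. We may therefore take $\log m=O(j2^j)$. Lemma 7 gives at least $(4/3)^{3^j}$ leaves, and $(j2^j)^{3/2}=o(3^j)$.

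(c) Take $F=\frac1k\sum_{i\le k}(1-2u_i)(1-2w_i)$. Its sign is $g^\oplus$ for the majority function $g$, which has $\kappa(g)=(k+1)/2$. Lemma 7 applies.

(d) Let $f=1$ exactly when $x$ has at most one zero. Chattopadhyay et al. (2025) observed that this function has approximations of logarithmic sparsity. By Hoeffding's inequality and a union bound, there are $n=O(\log p)$ bipartitions of the coordinates such that each pair of coordinates is separated by at least $n/4$ of them. Let $G_i$ indicate that $x$ is all ones on at least one side of the $i$th bipartition. Each $G_i$ is an ensemble of size three. The mean $\bar G$ equals $1$ if $f=1$ and lies in $[0,3/4]$ otherwise. Hence $F=\bar G-7/8$ has margin $1/8$ and sign $f$.

Consider a list of $L$ rules for $f$. Call a coordinate special if it occurs negated in a rule with at most two negations. At most $2L$ coordinates are special. Let $e_i$ and $e_{ij}$ be the inputs whose zeros are exactly at $i$ and at $i,j$, respectively. For distinct nonspecial $i,j$, only rules without negations can hold at $e_i$, $e_j$, or $e_{ij}$. Such a rule holds at $e_{ij}$ exactly when it holds at both $e_i$ and $e_j$.

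If $e_i$ and $e_j$ had the same first satisfied rule, it would thus also be the first at $e_{ij}$, although $f(e_{ij})\ne f(e_i)$. Hence at most $L$ coordinates are nonspecial, and $p\le3L$. □
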